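# Cauchy Latent Variables on Spheres, Frames, and Rotations: Exact KL and Uniformly Certified Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sablica and Hornik expressed the Kullback-Leibler (KL) divergence from a spherical Cauchy law to the uniform prior as a scalar series that terminates in even dimensions. Their theorem concerns one direction with one concentration. We extend it to $k$ orthonormal directions in $\mathbb R^D$ with $k$ independent concentrations, for every $1\le k\le D$, and to the rotation group $SO(D)$. In each case the KL is a log determinant plus an explicit one-dimensional integral. On the sphere we give a finite formula in every odd dimension and an evaluator with relative error $\varepsilon$ and arithmetic cost $O(\log(1/\varepsilon))$, uniformly in dimension and concentration. For frames, one set of $O(\log^2(1/\varepsilon))$ nodes certifies value and gradient for all dimensions and all parameters. This order is optimal among fixed-node rules for the integral. The square root of the pairwise KL is a metric on every frame family, although for $k\ge2$ and $D\ge3$ it has no isometric embedding in Hilbert space.

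## 1 Introduction

Many latent factors consist of several directions that must remain orthogonal. The pose of a rigid object is a rotation, and a set of principal axes is an orthonormal frame. A product of spheres does not enforce this constraint. A single concentration is also too restrictive, because an observation may determine one axis well and another poorly. A variational posterior for such a factor needs separate concentrations, a differentiable sampler, and a KL penalty that can be computed at each training step.

For one direction, Sablica and Hornik (2025) obtained the last two ingredients from the spherical Cauchy law. Their main theorem states that its KL to the uniform law on $\mathbb S^{D-1}$, at concentration $\rho\in[0,1)$, is

$$
K_D(\rho)=(D-1)\left[-\log(1-\rho^2)-\sum_{j\ge1}\frac{(1-D/2)_j}{(D/2)_j}\frac{\rho^{2j}}{j}\right]. \tag{1}
$$

The proof uses a Fourier expansion in the polar angle, which is special to the sphere. The cost depends on parity. In even dimensions the sum has $D/2-1$ terms. In a fixed odd dimension its terms eventually have one sign and order $j^{-D}\rho^{2j}$, so absolute accuracy $\varepsilon$ for all $\rho$ takes order $\varepsilon^{-1/(D-1)}$ terms.

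We study the Möbius image of the uniform law on orthonormal $k$-frames. Its parameter is a $D\times k$ matrix $A$ with operator norm below one, and the singular values of $A$ are the concentrations. Our main result is that its KL to the uniform law is

$$
K_{D,k}(A)=\frac{D-1}{2}\Big[-\log\det(I-A^\top A)+\mathbb E\log\big(1-\|A^\top W\|^2\big)\Big], \tag{2}
$$

where $W$ is a single uniform direction in $\mathbb R^D$. The expectation reduces further to a scalar series and to a one-dimensional integral. The case $k=1$ is equivalent to (1). On $SO(D)$ there is exactly one additional term, proportional to $\det A$.

The formula has three consequences. First, the sphere has a finite formula in both parities and an evaluator whose cost is bounded independently of $D$ and $\rho$. Second, one quadrature rule certifies the relative error of value and gradient for every $D$, $k$, and $A$, with the optimal order of nodes. Third, the square root of the pairwise KL satisfies the triangle inequality for every $k$.

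The densities and their transformation rule are known from harmonic analysis. Our contribution is the scalar form of the KL and these three consequences. Proofs are collected in the Appendix.

## 2 Related work

The spherical Cauchy family is due to Kato and McCullagh (2020), and its Möbius invariance has recently been used for goodness-of-fit testing (Bolón and Paindaveine, 2026). The closest work is Sablica and Hornik (2025). We take from it the evaluation of the density along the sampling map and the reduction of pairwise KL to the uniform case. That paper observes that the spherical KL is elementary in every dimension, records the odd cases $D=3,5$, and uses truncation or approximation for odd $D\ge7$. It also states, without a full proof, that the square root of the spherical KL is a metric. For the ordinary Cauchy family, which corresponds to the circle, metric and Hilbert-embedding results are given by Nielsen (2020) and Nielsen and Okamura (2023).

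Reparameterizable laws on rotation groups were developed by Falorsi et al. (2018, 2019), with entropies estimated by Monte Carlo. More recent constructions assemble latent spaces from tractable factors (van Hulst et al., 2026) or bound the KL by passing to a covering space (Beketov and Snopov, 2026). We compute the divergence on the manifold itself.

Our densities are Poisson kernels of real matrix balls, in the tradition of Hua (1963); see Neretin (2000) for this geometry. On the orthogonal group they occur in scattering theory (Béri, 2009). Zhang (2010) expresses integrals of their powers through hypergeometric functions of several variables. Averages of Schur functions over the orthogonal group are classically given by zonal polynomials (Macdonald, 1995, Chapter VII), and Forrester and Rains (2009) use zonal polynomials to average power sums for Gaussian matrices. These theories offer other routes to the series in Theorem 2. We give a direct proof by reflections, and we are not aware of an earlier statement of the scalar KL formulas for frames or rotations.

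The expectation in (2) is a Dirichlet average of the logarithm in the sense of Carlson (1987). Our quadrature analysis uses the standard Poisson-summation argument for exponential sums (Beylkin and Monzón, 2010), and its optimality rests on Newman (1964).

## 3 The Cauchy latent layer on frames

Let $D\ge2$, $1\le k\le D$, and $m=D-1$. Write

$$
\mathbb V_{D,k}=\{X\in\mathbb R^{D\times k}:X^\top X=I\},\qquad
\mathbb B_{D,k}=\{A\in\mathbb R^{D\times k}:\|A\|<1\},
$$

where $\|A\|$ is the operator norm. Let $\upsilon_{D,k}$ be the uniform probability measure on the Stiefel manifold $\mathbb V_{D,k}$, and let $\upsilon_D^+$ be Haar probability measure on $SO(D)$. Throughout, $W$ is uniform on $\mathbb S^{D-1}=\mathbb V_{D,1}$.

### 3.1 Distribution and matrix Möbius reparameterization

For $A\in\mathbb B_{D,k}$ and $X,U\in\mathbb V_{D,k}$, define

$$
q_A(X)=\left(\frac{\det(I-A^\top A)^{1/2}}{\det(I-A^\top X)}\right)^{m}
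$$

and

$$
M_A(U)=(I-AA^\top)^{-1/2}(U+A)(I+A^\top U)^{-1}(I-A^\top A)^{1/2}.
$$

The second formula also defines $M_A$ on $\mathbb B_{D,k}$. We include a proof of the following known transformation rule to fix the normalization.

**Proposition 1.** *The map $M_A$ carries $\upsilon_{D,k}$ to the probability measure $P_A=q_A\upsilon_{D,k}$. If $k=D$, it preserves $SO(D)$ and carries $\upsilon_D^+$ to $P_A^+=q_A\upsilon_D^+$. Moreover,*

$$
q_A(M_A(U))=\left(\frac{\det(I+A^\top U)}{\det(I-A^\top A)^{1/2}}\right)^m. \tag{3}
$$

If $G$ is a standard Gaussian $D\times k$ matrix, then $G(G^\top G)^{-1/2}$ is a uniform frame. Applying $M_A$ gives an exact sample that is smooth in $A$.

For $k=1$, the substitution $A=2a/(1+\|a\|^2)$ gives $q_A(x)=((1-\|a\|^2)/\|x-a\|^2)^m$. This is the spherical Cauchy density with $\rho=\|a\|$.

### 3.2 Variational objective

An unconstrained encoder output $H\in\mathbb R^{D\times k}$ determines $A=H(I+H^\top H)^{-1/2}$. With a uniform prior, the loss is the expected reconstruction error plus a multiple of

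$$
K_{D,k}(A)=\operatorname{KL}(P_A\|\upsilon_{D,k})
\qquad\text{or}\qquad
K_D^+(A)=\operatorname{KL}(P_A^+\|\upsilon_D^+).
$$

Let $s_1\ge\dots\ge s_k$ be the singular values of $A$, and set $s_i=0$ for $k<i\le D$. We write $\lambda_i=1-s_i^2$ and $r_i=\operatorname{artanh}s_i$.

## 4 Exact KL theory and certified evaluation

By (3), the regularizer is determined by $\mathbb E\log\det(I+A^\top U)$. This is an integral over a manifold of dimension $Dk-k(k+1)/2$. We reduce it to one dimension and then study its geometry and cost.

### 4.1 Direct series and scalar integrals

Define $\Delta_A(t)=\det(I-tA^\top A)$ and expand $\Delta_A(t)^{-1/2}=\sum_{j\ge0}d_jt^j$. Logarithmic differentiation gives

$$
d_0=1,\qquad d_j=\frac1{2j}\sum_{l=1}^j\operatorname{tr}\big((A^\top A)^l\big)\,d_{j-l}.
$$

**Theorem 2.** *For every $D\ge2$, $1\le k\le D$, and $A\in\mathbb B_{D,k}$, identity (2) holds, and*

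$$
K_{D,k}(A)=\frac m2\left[-\log\Delta_A(1)-\sum_{j\ge1}\frac{(j-1)!}{(D/2)_j}\,d_j\right], \tag{4}
$$

$$
K_{D,k}(A)=\frac m2\left[-\log\Delta_A(1)-\int_0^1(1-t)^{D/2-1}\,\frac{\Delta_A(t)^{-1/2}-1}{t}\,dt\right]. \tag{5}
$$

*The $j$th term in (4) is nonnegative and, for fixed $D$ and $k$, is $O(j^{-1-(D-k)/2}s_1^{2j})$. For $k<D$ the series therefore converges on the closed ball. On the rotation group,*

$$
K_D^+(A)=K_{D,D}(A)+\frac m2\,\det A\int_0^1(1-t)^{D/2-1}\Delta_A(t)^{-1/2}\,dt. \tag{6}
$$

To see why the dimension drops, expand $\det(I+Y)$ into the traces of the exterior powers of $Y$. The radial derivative of $\log\det(I+Y)$ is a weighted sum of these traces divided by the determinant. Averaging over the orthogonal group annihilates every term of exterior degree at least two. What remains is an average over one direction. On $SO(D)$, the two highest exterior degrees also contribute, and they produce the last term of (6).

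For $k=1$, put $s=s_1=2\rho/(1+\rho^2)$. The symmetry of $W_1$ turns (2) into

$$
\frac{K_D(\rho)}{m}=-\tfrac12\log(1-s^2)+\mathbb E\log(1+sW_1)
=-\log(1-\rho^2)+\mathbb E\log(1+\rho^2+2\rho W_1). \tag{7}
$$

Formula (1) is the Fourier expansion of the last expression.

### 4.2 Finite formulas and uniform cost on the sphere

**Corollary 3.** *For $D=2q+1$, $0<\rho<1$, and $s=2\rho/(1+\rho^2)$,*

$$
K_{2q+1}(\rho)=\frac{4q\,(1/2)_q}{(q-1)!}\sum_{l=0}^{q-1}\frac{(-1)^l\binom{q-1}{l}}{(2l+1)s^{2l+1}}
\left[\log\frac{1+\rho}{1-\rho}-\sum_{i=0}^{l}\frac{s^{2i+1}}{2i+1}\right]. \tag{8}
$$

*More generally, $K_{D,k}(A)$ has an elementary expression whenever at most two distinct eigenvalues of $I_D-AA^\top$ have odd multiplicity. This includes equal concentrations for all $D$ and $k$, and arbitrary concentrations for $k=2$ and even $D$.*

Consecutive brackets in (8) differ by one term, so the formula costs one logarithm and $O(D)$ operations. In high dimensions a short initial segment of (4) suffices.

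**Corollary 4.** *Let $k=1$, $N\ge1$, and $D\ge2N+2$. Keeping $N$ terms of the series in (4) gives an error of at most $2^{1-N}K_D(\rho)$ for every $\rho\in[0,1)$. Consequently, $K_D(\rho)$ can be evaluated to relative error $\varepsilon\le1/2$ with one logarithm and $O(\min\{D,\log(1/\varepsilon)\})$ arithmetic operations. The implied constant is absolute.*

For example, 35 terms give relative error below $10^{-10}$ at every concentration and every $D\ge72$. These counts assume exact arithmetic. Formula (8) suffers cancellation for small $\rho$, where (4) converges rapidly and is preferable.

### 4.3 Analytic envelopes and structural consequences

Set

$$
\Lambda=-\sum_{i=1}^{D-1}\log\lambda_i,\qquad
p_i=\frac{\lambda_iW_i^2}{\sum_{l=1}^D\lambda_lW_l^2},\qquad
\omega_i=\mathbb E\,p_i .
$$

**Proposition 5.** *The function $K_{D,k}$ is convex on $\mathbb B_{D,k}$, strictly increasing in each singular value, and satisfies*

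$$
\Big(1-\frac1D\Big)\frac m2\Lambda\le K_{D,k}(A)\le\frac m2\Lambda. \tag{9}
$$

*If $A=L\operatorname{diag}(s_1,\dots,s_k)V^\top$ is a thin singular value decomposition, then*

$$
\nabla K_{D,k}(A)=L\operatorname{diag}\left(\frac{ms_i}{\lambda_i}(1-\omega_i)\right)_{i\le k}V^\top. \tag{10}
$$

*For fixed $k$ and fixed singular values, not all zero, $K_{D,k}/(D-1)$ strictly increases with $D$.*

Thus the convexity and dimension monotonicity known on the sphere persist for frames. By (9), the correction to the sum of logarithms is at most a fraction $1/D$ of that sum.

### 4.4 Pairwise KL and metric geometry

**Theorem 6.** *Let $A,B\in\mathbb B_{D,k}$ and $C=M_{-B}(A)$. Then*

$$
\operatorname{KL}(P_A\|P_B)=K_{D,k}(C)=\operatorname{KL}(P_B\|P_A),
$$

*and $\operatorname{KL}(P_A\|P_B)^{1/2}$ is a metric on $\mathbb B_{D,k}$. If $k\ge2$ and $D\ge3$, this metric does not embed isometrically in a Hilbert space. On $SO(D)$, $\operatorname{KL}(P_A^+\|P_B^+)=K_D^+(C)$.*

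The proof of the triangle inequality shows that the KL grows at most quadratically along rays in the coordinates $r_i$. Formula (2) splits the required differential inequality into one term for each pair of coordinates. Conditioning on the other coordinates reduces each term to the case $D=2$.

The metric statement does not extend to rotation groups of odd dimension $D$. There $\operatorname{KL}(\upsilon_D^+\|P_A^+)=K_D^+(-A)$, which by (6) differs from $K_D^+(A)$ whenever $\det A\ne0$.

### 4.5 Certified value and gradient evaluation for all frames

Put $\kappa_i=\lambda_i/\lambda_D\in(0,1]$ and define

$$
\Phi(u)=\prod_{i=1}^D(1+\kappa_iu)^{-1/2},\qquad
f(u)=\Phi(u)-(1+u)^{-D/2},\qquad
f_i(u)=\frac{\kappa_iu\,\Phi(u)}{2(1+\kappa_iu)}.
$$

Equation (2) gives the representations

$$
K_{D,k}(A)=\frac m2\left[\Lambda-\int_0^\infty f(u)\frac{du}u\right],\qquad
\omega_i=\int_0^\infty f_i(u)\frac{du}u, \tag{11}
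$$

as shown in Appendix A.3.

**Theorem 7.** *Let $N\ge8$, $h=\sqrt{8/N}$, and $u_n=e^{nh}$. Set*

$$
\widehat K=\frac m2\left[\Lambda-h\sum_{n=-N}^{2N}f(u_n)\right],\qquad
\widehat\omega_i=h\sum_{n=-N}^{2N}f_i(u_n),
$$

*and let $\widehat{\nabla K}$ be (10) with $\widehat\omega_i$ in place of $\omega_i$. For every $D\ge2$, $1\le k\le D$, and $A\in\mathbb B_{D,k}$,*

$$
|\widehat K-K_{D,k}(A)|\le6e^{-\sqrt{8N}}K_{D,k}(A),
$$

$$
\|\widehat{\nabla K}-\nabla K_{D,k}(A)\|_F\le13e^{-\sqrt{8N}}\,\|\nabla K_{D,k}(A)\|_F .
$$

Thus 103 nodes certify both relative errors below $10^{-6}$, and 247 nodes certify $10^{-10}$. Once the singular values are known, each node costs $O(k)$ elementary operations, since the factors with $i>k$ coincide. The guarantee holds arbitrarily close to the uniform law and to the boundary of the ball.

The node count is $O(\log^2(1/\varepsilon))$. No other choice of fixed nodes and weights lowers this order.

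**Proposition 8.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Replace the first integral in (11) by $\sum_{l=1}^nc_lf(u_l)$, with real weights and positive nodes independent of $A$. If the resulting value has relative error at most $\varepsilon\in(0,\varepsilon_0)$ throughout $\mathbb B_{3,2}$, then $n\ge c\log^2(1/\varepsilon)$.*

Table 1 lists the available routes.

*Table 1: KL evaluation routes.*

| Latent space | Route | Cost and guarantee |
|---|---|---|
| Sphere, even $D$ | (1), due to Sablica and Hornik | $O(D)$, exact |
| Sphere, odd $D$ | (8) | $O(D)$, exact |
| Sphere, any $D$ | Corollary 4 | $O(\log(1/\varepsilon))$, relative error $\varepsilon$ |
| Frames, any $D,k$ | Theorem 7 | $O(\log^2(1/\varepsilon))$ nodes, value and gradient |
| Rotations, any $D$ | (5) and (6) | two scalar integrals, exact |

## 5 Discussion

Exact KL evaluation for the spherical Cauchy law is the one-column case of an identity for orthonormal frames. The larger family retains a pathwise sampler, a convex regularizer, and a symmetric pairwise divergence, and it allows a separate concentration for each axis. The same identity gives an evaluator on the sphere whose cost is uniform in dimension and concentration.

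Our results are theoretical, and we report no training or timing experiments. The certificates control truncation and quadrature error but not rounding. Theorem 7 does not cover the additional integral for $SO(D)$, and Proposition 8 does not exclude faster adaptive methods.

## Appendix A. Proofs

### A.1 Matrix Möbius transport

*Proof of Proposition 1.* Let $O(D,k)$ be the group preserving the form $\operatorname{diag}(I_D,-I_k)$. Associate to $X$ the column span of $\binom{X}{I}$. This identifies $\mathbb V_{D,k}$ with the totally isotropic $k$-planes and $\mathbb B_{D,k}$ with the negative definite $k$-planes. Hence $g=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}\in O(D,k)$ acts on both sets by

$$
g\cdot X=(\alpha X+\beta)(\gamma X+\delta)^{-1}.
$$

The factor $J(g,X)=|\det(\gamma X+\delta)|$ satisfies $J(gg',X)=J(g,g'\cdot X)J(g',X)$.

For $A=L\operatorname{diag}(s_i)V^\top$, set $B=L\operatorname{diag}(r_i)V^\top$ and $g(t)=\exp\left[t\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}\right]$. Then

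$$
g_A:=g(1)=\begin{pmatrix}(I-AA^\top)^{-1/2}&0\\0&(I-A^\top A)^{-1/2}\end{pmatrix}\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}.
$$

This matrix acts as $M_A$, sends $0$ to $A$, and has inverse $g_{-A}$.

Give $\mathbb V_{D,k}$ the metric induced by the Frobenius product. Its volume is proportional to $\upsilon_{D,k}$. The flow $g(t)$ has vector field $\xi(X)=B-XB^\top X$, whose derivative in direction $Z$ is $-ZB^\top X-XB^\top Z$.

To compute the divergence, change coordinates orthogonally so that $X=\binom I0$. An orthonormal tangent basis consists of the matrix units $E_{li}$ with $i\le k<l$ and the matrices $(E_{il}-E_{li})/\sqrt2$ with $i<l\le k$. They contribute $-B_{ii}$ and $-B_{ii}-B_{ll}$, respectively. Therefore

$$
\operatorname{div}\xi(X)=-\big((D-k)+(k-1)\big)\operatorname{tr}(B^\top X)=-m\operatorname{tr}(B^\top X).
$$

The product rule for $J$ gives $\frac d{dt}\log J(g(t),X)=\operatorname{tr}(B^\top(g(t)\cdot X))$. By Liouville's formula, the Jacobian of $g(t)$ is $J(g(t),X)^{-m}$. The image of $\upsilon_{D,k}$ under $g_A$ thus has density $J(g_{-A},X)^{-m}=q_A(X)$.

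The product rule also gives $q_A(g_A\cdot U)=J(g_A,U)^m$, which is (3). No absolute value is needed there, because $\|A^\top U\|<1$. Finally, a flow preserves connected components, which proves the statement for $SO(D)$. ∎

The stabilizer of $0$ is $O(D)\times O(k)$, and it preserves $\upsilon_{D,k}$. For any $g\in O(D,k)$ we have $gg_A=g_{g\cdot A}\,o$ with $o$ in this stabilizer. Hence

$$
g\text{ carries }P_A\text{ to }P_{g\cdot A}. \tag{12}
$$

### A.2 Orthogonal averages of a log determinant

**Lemma 9.** *Let $M$ be a real $D\times D$ matrix with $\|M\|<1$, let $O$ be Haar distributed on $O(D)$, and put $\mu_j=\mathbb E\|MW\|^{2j}$. Then*

$$
\mathbb E\log\det(I+MO)=-\sum_{j\ge1}\frac{\mu_j}{2j},\qquad
\mathbb E\big[\det O\,\log\det(I+MO)\big]=\det M\sum_{j\ge0}\frac{\mu_j}{D+2j}.
$$

*Proof.* Let $e_i(Y)$ and $h_l(Y)$ be the elementary and complete symmetric polynomials in the eigenvalues of $Y$. For $Y=tMO$ with $0\le t\le1$,

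$$
\det(I+Y)=\sum_{i=0}^De_i(Y),\qquad
\frac1{\det(I+Y)}=\sum_{l\ge0}(-1)^lh_l(Y).
$$

The second series converges uniformly, since $|h_l(Y)|\le\binom{l+D-1}{l}\|M\|^l$.

On the space of homogeneous polynomial maps $v:\mathbb R^D\to\bigwedge^i\mathbb R^D$ of degree $l$, define

$$
(\tau(Y)v)(x)=(\wedge^iY)\,v(Y^\top x).
$$

The map $\tau$ is multiplicative and $\operatorname{tr}\tau(Y)=e_i(Y)h_l(Y)$. For $\chi=1$ or $\chi=\det$, it follows that

$$
\mathbb E[\chi(O)e_i(Y)h_l(Y)]=\operatorname{tr}\big(\tau(tM)\Pi_\chi\big),\qquad \Pi_\chi=\mathbb E[\chi(O)\tau(O)].
$$

Here $\Pi_\chi$ projects onto the maps satisfying $\tau(O)v=\chi(O)v$ for all $O$.

Take such a map and $x\ne0$. Complete $x/\|x\|$ to an orthonormal basis with vectors $y_2,\dots,y_D$. The reflection that reverses $y_p$ fixes $x$. It must therefore fix $v(x)$ when $\chi=1$, and reverse $v(x)$ when $\chi=\det$. In the first case, every basis wedge occurring in $v(x)$ contains none of $y_2,\dots,y_D$. In the second case it contains all of them. Consequently

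$$
\Pi_1=0\quad\text{for }i\ge2,\qquad \Pi_{\det}=0\quad\text{for }i\le D-2.
$$

Define

$$
a_i=\mathbb E\frac{e_i(Y)}{\det(I+Y)},\qquad b_i=\mathbb E\frac{\det O\;e_i(Y)}{\det(I+Y)}.
$$

We have shown that only $a_0,a_1,b_{D-1},b_D$ can be nonzero. Also $\sum_ia_i=1$ and $\sum_ib_i=\mathbb E\det O=0$. Since $e_D(Y)=t^D\det M\det O$, we have $b_D=t^D(\det M)a_0$. Each $e_i$ is homogeneous of degree $i$, so

$$
\begin{aligned}
t\frac d{dt}\mathbb E\log\det(I+Y)&=\sum_iia_i=1-a_0,\\
t\frac d{dt}\mathbb E[\det O\,\log\det(I+Y)]&=\sum_iib_i=b_D=t^D(\det M)a_0.
\end{aligned} \tag{13}
$$

It remains to find $a_0$. For $i=0$, the projection $\Pi_1$ vanishes if $l$ is odd. If $l=2j$, it is the rank-one map $v\mapsto(\mathbb E\,v(W))\|x\|^{2j}$. Thus

$$
\mathbb E\,h_{2j}(Y)=t^{2j}\,\mathbb E\|M^\top W\|^{2j}=t^{2j}\mu_j,
$$

because $M$ and $M^\top$ have the same singular values. Hence $a_0=\sum_{j\ge0}\mu_jt^{2j}$. Divide (13) by $t$ and integrate over $(0,1)$. ∎

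### A.3 Series and integral representations

*Proof of Theorem 2.* Let $E=\binom{I_k}0$. Then $U=OE$ is a uniform frame, and

$$
\det(I_k+A^\top U)=\det(I_D+MO),\qquad M=EA^\top .
$$

Since $\|MW\|=\|A^\top W\|$, equation (3) and Lemma 9 give

$$
K_{D,k}(A)=\frac m2\Big[-\log\Delta_A(1)-\sum_{j\ge1}\frac{\mu_j}{j}\Big],\qquad \mu_j=\mathbb E\|A^\top W\|^{2j}.
$$

This is (2).

Let $G$ be a standard Gaussian vector in $\mathbb R^D$. Its norm and direction are independent, and $\mathbb E(\|G\|^2/2)^j=(D/2)_j$. For $0\le t\le1$,

$$
\Delta_A(t)^{-1/2}=\mathbb E\,e^{t\|A^\top G\|^2/2}=\sum_{j\ge0}\frac{(D/2)_j\mu_j}{j!}t^j .
$$

Thus $\mu_j=j!\,d_j/(D/2)_j$, which proves (4). In terms of the beta function,

$$
\frac{\mu_j}j=\mathrm B(j,D/2)\,d_j,\qquad \frac{\mu_j}{D+2j}=\frac12\mathrm B(j+1,D/2)\,d_j .
$$

All terms are nonnegative, so the beta integrals may be summed under the integral sign. The first identity gives (5).

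The measure $\upsilon_D^+$ has density $1+\det O$ with respect to Haar measure on $O(D)$. By (3),

$$
K_D^+(A)-K_{D,D}(A)=m\,\mathbb E[\det O\,\log\det(I+A^\top O)].
$$

Lemma 9 and the second beta identity now give (6). Finally,

$$
\mu_j\le s_1^{2j}\,\mathbb E(W_1^2+\dots+W_k^2)^j=s_1^{2j}\frac{(k/2)_j}{(D/2)_j},
$$

which proves the decay estimate. ∎

*Proof of (11).* By rotational invariance, $1-\|A^\top W\|^2$ has the law of $\sum_i\lambda_iW_i^2$. Factoring out $\lambda_D$ in (2) gives

$$
K_{D,k}(A)=\frac m2(\Lambda-R),\qquad R=-\mathbb E\log\sum_i\kappa_iW_i^2 . \tag{14}
$$

Write $W=G/\|G\|$, $Q=\frac12\sum_i\kappa_iG_i^2$, and $Q_0=\frac12\|G\|^2\ge Q$. Then $R=\mathbb E\log(Q_0/Q)$ and $p_i=\kappa_iG_i^2/(2Q)$. Gaussian integration gives

$$
f(u)=\mathbb E\big[e^{-uQ}-e^{-uQ_0}\big]=\mathbb E\int_Q^{Q_0}ue^{-ux}\,dx,\qquad
f_i(u)=\mathbb E\big[p_i\,uQe^{-uQ}\big]. \tag{15}
$$

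Integrating against $du/u$ and using Tonelli's theorem yields $R$ and $\omega_i$. ∎

### A.4 Finite formulas and truncation on the sphere

*Proof of Corollary 3.* For $D=2q+1$, the density of $W_1$ is proportional to $(1-u^2)^{q-1}$. It equals $P'(u)/2$, where

$$
P(u)=\frac{2(1/2)_q}{(q-1)!}\sum_{l=0}^{q-1}\frac{(-1)^l\binom{q-1}l}{2l+1}u^{2l+1},\qquad P(\pm1)=\pm1 .
$$

Put $c=1/s$ and integrate by parts with the antiderivative $P(u)+P(c)$. This gives

$$
\mathbb E\log(1+sW_1)=\tfrac12\log(1-s^2)+P(c)\operatorname{artanh}s-\frac12\int_{-1}^1\frac{P(u)+P(c)}{u+c}\,du .
$$

Polynomial division shows that

$$
\frac12\int_{-1}^1\frac{u^{2l+1}+c^{2l+1}}{u+c}\,du=\sum_{i=0}^l\frac{c^{2l-2i}}{2i+1}.
$$

Since $\operatorname{artanh}s=\log\frac{1+\rho}{1-\rho}$, substitution in (7) proves (8).

Under the multiplicity condition, each of $\Phi(u)/u$ and $(1+u)^{-D/2}/u$ is a rational function of $u$ and of the square root of a polynomial of degree at most two. Both have elementary antiderivatives by Euler's substitutions, so (11) is elementary. ∎

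*Proof of Corollary 4.* For $k=1$, the $j$th term of (4) is $a_js^{2j}/j$, where $a_j=(1/2)_j/(D/2)_j$. We have $a_1=1/D$, and $a_{j+1}/a_j=(2j+1)/(2j+D)\le1/2$ for $j\le N$. Hence $a_{N+1}\le2^{-N}/D$.

The numbers $b_j=(2j+D-2)a_j$ satisfy $b_j-b_{j+1}=(D-3)a_j$. Since $D\ge4$,

$$
\sum_{j>N}\frac{a_js^{2j}}j\le\frac{s^2}{2}\,\frac{(2N+D)a_{N+1}}{D-3}\le2^{-N}s^2 .
$$

On the other hand, $2K_D(\rho)/m=\sum_{j\ge1}(1-a_j)s^{2j}/j\ge s^2/2$. This proves the error bound.

For the cost statement, take $N=1+\lceil\log_2(1/\varepsilon)\rceil$. Use the truncated series if $D\ge2N+2$. Otherwise use (1) or (8), according to parity, and return $0$ at $\rho=0$. ∎

### A.5 Envelopes, gradient, and convexity

For $r\in\mathbb R^D$ define

$$
F(r)=\sum_{i=1}^D\log\cosh r_i+\frac12\,\mathbb E\log\sum_{i=1}^DW_i^2\operatorname{sech}^2r_i . \tag{16}
$$

The function $F$ is symmetric in its arguments. By (2), $K_{D,k}(A)=mF(r)$ for every $k$.

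For nonnegative vectors, write $x\prec_wy$ if, for every $l$, the sum of the $l$ largest entries of $x$ is at most that of $y$. We use three standard facts (Marshall, Olkin, and Arnold, 2011, Chapters 3 and 9). A symmetric convex function that is nondecreasing in each coordinate preserves $\prec_w$. The decreasingly ordered singular values of matrices satisfy Ky Fan's inequality $\sigma(X+Y)\prec_w\sigma(X)+\sigma(Y)$. They also satisfy Horn's inequality $\prod_{i\le l}\sigma_i(XY)\le\prod_{i\le l}\sigma_i(X)\sigma_i(Y)$.

*Proof of Proposition 5.* We have $\lambda_i\le\kappa_i\le1$ and $\kappa_D=1$. Jensen's inequality with weights $W_i^2$ gives

$$
0\le R\le-\frac1D\sum_i\log\kappa_i\le\frac\Lambda D. \tag{17}
$$

Together with (14), this proves (9).

Differentiating (2) gives

$$
\nabla K_{D,k}(A)=mA(I-A^\top A)^{-1}-m\,\mathbb E\left[\frac{WW^\top}{1-\|A^\top W\|^2}\right]A .
$$

In an eigenbasis of $AA^\top$, the expectation is diagonal by sign symmetry, with entries $\omega_i/\lambda_i$. This proves (10). Since $\omega_i<1$, the KL is strictly increasing in each singular value. For $A\ne0$, the integrand of (5) is positive and strictly decreasing in $D$, which proves dimension monotonicity.

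We next show that $F$ is convex. Take $k=D$ and $A=\operatorname{diag}(\tanh r_i)$, so that $F(r)=\mathbb E\log J(g_A,U)$. The columns of $Z=g_A\binom UI$ span an isotropic plane. Its two blocks therefore satisfy $Z_1^\top Z_1=Z_2^\top Z_2$, and

$$
J(g_A,U)^2=(\det Z_2)^2=2^{-D}\det(Z^\top Z).
$$

In an orthonormal basis independent of $r$, the matrix $g_A$ is diagonal with entries $e^{\pm r_i}$. By the Cauchy-Binet formula, $\det(Z^\top Z)$ is a nonnegative combination of exponentials of linear forms in $r$. Its logarithm is convex, and so is $F$.

As $F$ is nondecreasing in each nonnegative coordinate and $\operatorname{artanh}$ is convex on $[0,1)$, the function $s\mapsto F(\operatorname{artanh}s)$ is symmetric, convex, and nondecreasing on $[0,1)^D$. Ky Fan's inequality now gives convexity in $A$ for every $k$. ∎

### A.6 Pairwise KL and the triangle inequality

**Lemma 10.** *For every $r\in\mathbb R^D$ and $t\ge1$, $F(tr)\le t^2F(r)$.*

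*Proof.* Put $\varphi(t)=F(tr)$ and $\Psi_D(r)=\varphi'(1)-\varphi''(1)$. We first prove $\Psi_D\ge0$.

Let $\eta(x)=x\tanh x-x^2\operatorname{sech}^2x$. This function is even, and it is nonnegative because $\sinh x\cosh x\ge x$ for $x\ge0$. Write $\eta_i=\eta(r_i)$, $z_i=r_i\tanh r_i$, and $\lambda_i=\operatorname{sech}^2r_i$. Differentiation of (16) gives

$$
\varphi'(1)=\mathbb E\sum_i(1-p_i)z_i,\qquad
\varphi''(1)=\mathbb E\Big[\sum_i(1-p_i)r_i^2\lambda_i+2\sum_{i<j}p_ip_j(z_i-z_j)^2\Big].
$$

Using $\sum_ip_i=1$, we obtain

$$
\Psi_D(r)=\sum_{i<j}\mathbb E\big[p_j\eta_i+p_i\eta_j-2p_ip_j(z_i-z_j)^2\big]. \tag{18}
$$

For a uniform angle $\theta$ and $a,b>0$, put $S=a^2\cos^2\theta+b^2\sin^2\theta$. Since $S=\big|\frac{a+b}2+\frac{a-b}2e^{2\mathrm i\theta}\big|^2$, the mean value property gives $\mathbb E\log S=2\log\frac{a+b}2$. Differentiating in $a^2$ and $b^2$ yields

$$
\mathbb E\frac{\cos^2\theta}S=\frac1{a(a+b)},\qquad
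\mathbb E\frac{\sin^2\theta}S=\frac1{b(a+b)},\qquad
\mathbb E\frac{\cos^2\theta\sin^2\theta}{S^2}=\frac1{2ab(a+b)^2}. \tag{19}
$$

For $D=2$, the formula for $\mathbb E\log S$ shows that

$$
F(r_1,r_2)=\log\frac{\cosh r_1+\cosh r_2}2=\log\cosh\frac{r_1+r_2}2+\log\cosh\frac{r_1-r_2}2 .
$$

Therefore $\Psi_2(r_1,r_2)=\eta\big(\frac{r_1+r_2}2\big)+\eta\big(\frac{r_1-r_2}2\big)\ge0$.

For general $D$, fix $i<j$ and condition on the other coordinates of $W$. Then $(W_i,W_j)=\varrho(\cos\theta,\sin\theta)$, with $\theta$ uniform and $\varrho>0$ almost surely. Set

$$
T=\varrho^{-2}\sum_{l\ne i,j}\lambda_lW_l^2,\qquad a=\sqrt{\lambda_i+T},\qquad b=\sqrt{\lambda_j+T}.
$$

Now $p_i=\lambda_i\cos^2\theta/S$ and $p_j=\lambda_j\sin^2\theta/S$. By (19), the conditional expectation of the $(i,j)$ term in (18) is

$$
\frac{(a+b)(a\lambda_j\eta_i+b\lambda_i\eta_j)-\lambda_i\lambda_j(z_i-z_j)^2}{ab(a+b)^2}.
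$$

At $T=0$ this expression equals $\Psi_2(r_i,r_j)\ge0$. Its numerator is nondecreasing in $T$, because $\eta_i,\eta_j\ge0$. Every term of (18) is therefore nonnegative.

Applying $\Psi_D\ge0$ at $tr$ gives $t\varphi''(t)\le\varphi'(t)$. Hence $\varphi'(t)/t$ is nonincreasing for $t>0$. Since $\varphi(0)=0$, so is

$$
\frac{\varphi(t)}{t^2}=\int_0^1\frac{\varphi'(tv)}{tv}\,v\,dv .\qquad∎
$$

*Proof of Theorem 6.* By (12), the bijection $M_{-B}$ carries $(P_A,P_B)$ to $(P_C,P_0)$. This proves $\operatorname{KL}(P_A\|P_B)=K_{D,k}(C)$. For $k=D$ it also preserves $SO(D)$, and $P_A^+$ is $P_A$ conditioned on that component. The formula for rotations follows.

For $g\in O(D,k)$, let $r(g)$ be the vector of logarithms of its $D$ largest singular values. Since $g=g_{g\cdot0}\,o$ with $o$ orthogonal, the singular values of $g$ are $e^{\pm r_1},\dots,e^{\pm r_k}$ and $D-k$ ones, where the $r_i$ belong to the parameter $g\cdot0$. Consequently

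$$
\operatorname{KL}(P_A\|P_B)=mF\big(r(g_B^{-1}g_A)\big),\qquad r(g^{-1})=r(g).
$$

This proves symmetry. By (9), the divergence vanishes only if $C=0$, that is, if $A=B$.

For $g,g'\in O(D,k)$, put $x=r(g)$ and $y=r(g')$. Horn's inequality gives $r(gg')\prec_wx+y$. For $0<\theta<1$, convexity and Lemma 10 then give

$$
F(r(gg'))\le F(x+y)\le\theta F\Big(\frac x\theta\Big)+(1-\theta)F\Big(\frac y{1-\theta}\Big)\le\frac{F(x)}\theta+\frac{F(y)}{1-\theta}.
$$

The infimum of the right side is $(\sqrt{F(x)}+\sqrt{F(y)})^2$. Taking $g=g_B^{-1}g_{A'}$ and $g'=g_{A'}^{-1}g_A$ proves the triangle inequality through any third parameter $A'$.

If the metric embedded isometrically in a Hilbert space, then $g\mapsto K_{D,k}(g\cdot0)$ would be a continuous function conditionally of negative type on the identity component $SO_0(D,k)$. For $k\ge2$ and $D\ge3$, this Lie group has simple Lie algebra, finite center, and real rank $k\ge2$. It therefore has property (T), and every such function on it is bounded (Bekka, de la Harpe, and Valette, 2008, Sections 1.6, 1.7, and 2.10). This contradicts (9). ∎

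### A.7 Certified quadrature and its optimality

*Proof of Theorem 7.* Put $\delta=e^{-\sqrt{8N}}=e^{-Nh}=e^{-8/h}$, and note that $h\le1$. For $x>0$ define

$$
\vartheta(x)=h\sum_{n\in\mathbb Z}xu_ne^{-xu_n}.
$$

The Schwartz function $v\mapsto\exp(v-e^v)$ has Fourier transform $\Gamma(1-\mathrm iy)$. Poisson summation therefore gives

$$
|\vartheta(x)-1|\le2\sum_{l\ge1}|\Gamma(1+2\pi\mathrm il/h)| .
$$

The identity $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh\pi y$ shows that, for $b\ge1$,

$$
|\Gamma(1+2\pi\mathrm ib)|\le6.3\sqrt b\,e^{-\pi^2b}\le e^{-8b}.
$$

The last step holds at $b=1$ because $e^{\pi^2-8}>6.4$, and it persists because $\pi^2-8>1/2$. Thus $|\vartheta-1|\le3\delta$ everywhere.

By (15), the untruncated sums are

$$
h\sum_{n\in\mathbb Z}f(u_n)=\mathbb E\int_Q^{Q_0}\vartheta(x)\frac{dx}x,\qquad
h\sum_{n\in\mathbb Z}f_i(u_n)=\mathbb E[p_i\vartheta(Q)].
$$

They differ from $R$ and $\omega_i$ by at most $3\delta R$ and $3\delta\omega_i$.

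To bound the omitted nodes, put $\beta(u)=\frac12u(1+u)^{-3/2}$. Since $\kappa_D=1$, we have $\Phi(u)\le(1+u)^{-1/2}$, and hence $0\le f_i\le\beta$. The derivative of $\log(1+\kappa u)$ with respect to $\log\kappa$ is at most $u/(1+u)$ for $\kappa\le1$. With $1-e^{-x}\le x$, this gives

$$
0\le f(u)\le\frac{\Phi(u)}2\sum_i\log\frac{1+u}{1+\kappa_iu}\le\beta(u)\sum_i\log\frac1{\kappa_i}\le\Lambda\beta(u).
$$

As $\beta(u)\le\frac12\min\{u,u^{-1/2}\}$,

$$
h\sum_{n<-N}\beta(u_n)+h\sum_{n>2N}\beta(u_n)\le\frac12\int_{-\infty}^{-Nh}e^v\,dv+\frac12\int_{2Nh}^\infty e^{-v/2}\,dv=\frac32\delta .
$$

By (17), the total error in $R$ is at most $3\delta R+\frac32\delta\Lambda\le3\delta\Lambda$, while $\Lambda-R\ge\Lambda/2$. This proves the value bound.

The total error in each $\omega_i$ is at most $\frac92\delta$. Put $v_i=ms_i/\lambda_i$, so that $v_1\ge\dots\ge v_D\ge0$. For $i<D$ we have $p_i\le W_i^2/(W_i^2+W_D^2)$, and hence $\omega_i\le1/2$. By (10),

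$$
\|\nabla K_{D,k}(A)\|_F^2\ge\frac14\sum_{i<D}v_i^2\ge\frac18\|v\|^2 .
$$

The gradient error is at most $\frac92\delta\|v\|$, and $\frac92\sqrt8<13$. ∎

*Proof of Proposition 8.* Newman (1964) proved that, for $d>4$, every rational function of degree at most $d$ has uniform distance at least $\frac12e^{-9\sqrt d}$ from $|v|$ on $[-1,1]$.

Take $D=3$, $k=2$, and $\lambda_1=\lambda_2=z/(1+z)$ with $0<z\le1/2$. Then $\Lambda=2\log(1+1/z)$. Since $W_3$ is uniform on $[-1,1]$,

$$
R=-\int_0^1\log\frac{z+w^2}{1+z}\,dw=2-\pi\sqrt z+2\sqrt z\arctan\sqrt z .
$$

At each fixed node,

$$
f(u)=(1+u)^{-1/2}\frac{1+z}{1+z+zu}-(1+u)^{-3/2}.
$$

The quadrature sum is therefore a rational function of $z$ of degree at most $n$. By assumption and (9), it differs from $R$ by at most $2\varepsilon\log(1+1/z)$. The alternating series

$$
2\sqrt z\arctan\sqrt z=2\sum_{l\ge1}\frac{(-1)^{l-1}z^l}{2l-1}
$$

differs from its degree-$n$ partial sum by at most $2^{-n}$. Combining the two approximations gives a rational function of degree at most $2n$ within $2\varepsilon\log(1+1/z)+2^{-n}$ of $\pi\sqrt z$.

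Substitute $z=(v^2+\varepsilon^2)/4$ for $|v|\le1$, and use $\big|2\sqrt z-|v|\big|\le\varepsilon$. For $n\ge2$, Newman's theorem with $d=4n$ gives

$$
\tfrac12e^{-18\sqrt n}\le\varepsilon+2\varepsilon\log(1+4/\varepsilon^2)+2^{-n}.
$$

There is an absolute $n_0\ge2$ such that $2^{-n}\le\frac14e^{-18\sqrt n}$ for $n\ge n_0$. Adding nodes of weight zero if necessary, we conclude that

$$
\tfrac14e^{-18\sqrt{\max(n,n_0)}}\le\varepsilon+2\varepsilon\log(1+4/\varepsilon^2).
$$

For all sufficiently small $\varepsilon$, this forces $n\ge c\log^2(1/\varepsilon)$. ∎
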